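# Causal Effects under Hidden Confounding: A Sharp Threshold for Random Uniform Channel Models on Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

The *uniform channel model* (UCM) orients a pair of categorical variables by requiring that the cause only permute the noise of the effect. Its identifiability guarantee assumes that there is no hidden confounder. We allow a hidden variable with $m$ states to select the permutations of both observed variables, which have $k$ and $l$ categories. Suppose that $k$ and $l$ are large and comparable, and that $m\le(1-\varepsilon)kl$ for a fixed $\varepsilon>0$. We prove that, for all but a vanishing fraction of the permutations and almost all noise distributions, the observed $k\times l$ table determines the whole structural causal model, among all such models with at most $m$ hidden states. The causal direction, the confounder, the causal effect and all counterfactuals are thus identified, without instruments or proxies. The threshold is sharp to first order: for $m>kl$, in the same setting, the causal effect is not identified. Below the threshold, we also give a consistent estimator based on exhaustive search.

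## 1. Introduction

An association between two variables may come from $X\to Y$, from $Y\to X$, or from a hidden common cause, and a direct effect and a common cause may act together. Observational data can separate these explanations only under restrictions on the mechanisms (Pearl, 2009). For discrete data, the restrictions proposed include additive noise (Peters et al., 2011), low-entropy noise (Kocaoglu et al., 2017), and ordinal regression with permuted labels (Ni, 2022).

Figueiredo and Oliveira (2023) proposed the UCM, in which the rows of the conditional probability mass function (pmf) of the effect are permutations of one another. They proved that, for dependent variables, a UCM is generically not a UCM in the reverse direction. Their analysis assumes that there is no hidden confounder. The combination of discrete data and hidden confounding remains on the research agenda of the field (Ni, 2026).

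Point identification under confounding usually relies on additional observed variables. Kuroki and Pearl (2014) and Miao et al. (2018) use proxies with at least as many categories as the confounder, and Vollmer et al. (2026) work with a single proxy. Latent-class methods use several conditionally independent views or treatments (Allman et al., 2009; Saha et al., 2026).

Less is known when only the pair is observed. A bound on the entropy of the confounder yields an interval for the effect (Jiang et al., 2023). Additive noise has been used to recover a confounder when there is no direct effect (Janzing et al., 2009). Even in linear non-Gaussian models, a confounded pair generally admits two values of the effect (Hoyer et al., 2008; Salehkaleybar et al., 2020).

We show that uniform channels typically give point identification from the pair alone, even when the confounder has far more states than either observed variable. A parameter count suggests how far this could go. A UCM leaves $(k-1)(l-1)$ degrees of freedom in the table unused, and each additional hidden state spends one. The count does not prove uniqueness, since a competing model may use any permutations, any noise and either direction. We prove that almost all these degrees of freedom can nevertheless be spent.

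Our contributions are as follows. Each holds for large comparable alphabets, most permutations and generic noise.

- For $m\le(1-\varepsilon)kl$, the full model is identified among confounded UCMs with at most $m$ hidden states.
- For $m>kl$, the causal effect is not identified, even if everything except the pmf of the confounder is known.
- In the first range, a minimum-distance estimator recovers $m$, the direction and the permutations, and estimates the effect at the parametric rate.

The proof draws on two older ideas. Tangent spaces are a standard route to generic uniqueness of tensor decompositions (Chiantini and Ottaviani, 2012), and we supplement them with second derivatives. We control the resulting random equations by adapting the counting argument of Odlyzko (1988) for spans of random sign vectors.

Section 2 defines the model and states the two theorems. Section 3 treats estimation, and Section 4 concludes. The appendices contain the proofs of the theorems.

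## 2. Uniform Channel Models with a Hidden Confounder

### 2.1 Tables and Mechanisms

Let $X\in[k]=\{1,\dots,k\}$ and $Y\in[l]$. A *table* is a $k\times l$ matrix. A *mechanism* $g=(\sigma,\tau_1,\dots,\tau_k)$ consists of a permutation $\sigma$ of $[k]$ and permutations $\tau_x$ of $[l]$. It acts linearly on tables by
$$(gM)(x,y)=M\big(\sigma(x),\tau_x(y)\big).$$
The joint pmfs given by a UCM from $X$ to $Y$ are the tables $g(\alpha\otimes\gamma)$, where $\alpha$ and $\gamma$ are pmfs on $[k]$ and $[l]$.

**Definition 1 (Confounded UCM).** A *forward* model with $m$ hidden states consists of mechanisms $g_z=(\sigma_z,\tau_{z1},\dots,\tau_{zk})$, $z\in[m]$, and noise pmfs $\pi,\alpha,\gamma$ on $[m],[k],[l]$. With $Z\sim\pi$, $U\sim\alpha$ and $V\sim\gamma$ independent,
$$X:=\sigma_Z^{-1}(U),\qquad Y:=\tau_{ZX}^{-1}(V).$$
A *backward* model is defined by exchanging the roles of $X$ and $Y$. Only $(X,Y)$ is observed.

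Write $b=\alpha\otimes\gamma$ and $G_c=\sum_z c_zg_z$. In a forward model, the observed and interventional tables are
$$P=G_\pi b,\qquad \big[\,\mathbb P(Y=y\mid do(X=x))\,\big]_{x,y}=G_\pi(\mathbf 1\otimes\gamma).\tag{1}$$

**Remark 1.** Consider any acyclic structural causal model in which each of $X$ and $Y$ is a parent-dependent permutation of its own independent noise, and the other noises take at most $m$ joint values. Collecting those other noises in $Z$ gives a model as in Definition 1. Hidden mediators and pure confounding are therefore among the competing explanations considered below.

**Definition 2.** Two models are *equivalent* if they have the same direction and differ only in the labels of the values of $Z$, $U$ and $V$. The noise is *generic* if the $m+k+l-3$ free coordinates of $(\pi,\alpha,\gamma)$ are algebraically independent over $\mathbb Q$.

Equivalent models agree on all interventional and counterfactual statements about $X$ and $Y$. The non-generic noises form a set of zero Lebesgue measure.

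### 2.2 The Inference Principle

> **UCM principle under confounding:** among the forward and backward models that reproduce the observed table, select one with the fewest hidden states.

**Remark 2.** Some limit on the number of hidden states is necessary. By quantile coupling, the $k$ conditional pmfs of $Z$ given $X$ can be generated from one variable with at most $k(m-1)+1$ states, independent of $X$. With that many states, the table has an unconfounded explanation.

### 2.3 Identifiability

The principle cannot succeed for every choice of mechanisms. Let $k=l=m$ and, with arithmetic modulo $k$,
$$X=Z+U,\qquad Y=X+Z+V.$$
Treating $U$ as the confounder gives the same table, with $Y=2X-U+V$. For generic noise, the two models disagree about the causal effect. This is the finite version of the linear ambiguity of Hoyer et al. (2008). Our main result shows that such mechanisms are exceptional.

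Call $k$ and $l$ *comparable* if $\max(k,l)\le\min(k,l)^{6/5}$.

**Theorem 1.** *For all $\varepsilon,\eta\in(0,1)$ there is $k_0$ with the following property. Let $k,l\ge k_0$ be comparable and let $1\le m\le(1-\varepsilon)kl$. Then, for all but a fraction $\eta$ of the tuples $(g_1,\dots,g_m)$ and for every generic noise, each model with at most $m$ hidden states that reproduces $P=G_\pi b$ is equivalent to the true one.*

The competing model may be forward or backward, and its permutations and noise pmfs are unrestricted.

**Theorem 2.** *For every $\eta\in(0,1)$ there is $k_0$ with the following property. Let $k,l\ge k_0$ be comparable and let $m>kl$. Then, for all but a fraction $\eta$ of the tuples $(g_1,\dots,g_m)$ and for every generic noise, there are pmfs $\pi'$ arbitrarily close to $\pi$ with*
$$G_{\pi'}b=G_\pi b\qquad\text{and}\qquad G_{\pi'}(\mathbf 1\otimes\gamma)\ne G_\pi(\mathbf 1\otimes\gamma).$$

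Theorem 1 is proved in Appendices A and B. A competitor provides a second coordinate system, in which $P$ is again linear in each of three groups of parameters. Comparing second derivatives shows that varying the competitor's confounder pmf varies only the true confounder pmf. Each of the competitor's conditional tables of $(X,Y)$ given its hidden state then lies in the span of the tables $g_zb$. That span contains no other UCM table, up to scale. Theorem 2 is proved in Appendix C.

## 3. Applying the Principle to Data

Let $\hat P$ be the empirical table of $N$ independent samples. Let $\hat m$ be the least number of hidden states for which some forward or backward model has a table within Euclidean distance $N^{-1/3}$ of $\hat P$. Among the models with $\hat m$ states, select one whose table is closest to $\hat P$.

**Corollary 1.** *Under the conditions of Theorem 1, fix non-exceptional mechanisms and generic noise. Almost surely, for all large $N$, the selected model has the true number of states, direction and mechanisms, up to relabeling. The errors of its noise pmfs and of its interventional table are $O_{\mathbb P}(N^{-1/2})$.*

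**Proof.** There are finitely many choices of direction and mechanisms with at most $m$ states, and each has a compact set of tables. By Theorem 1, the choices that are not relabelings of the truth stay at positive distance from $P$. Since $\|\hat P-P\|=o(N^{-1/3})$ almost surely, the first claim follows.

The fitted table is within $2\|\hat P-P\|$ of $P$. By compactness and Theorem 1, the fitted parameters converge to the true ones, up to relabeling. The Jacobian of the parametrization is injective there, by property (P1) in Appendix A. The parameter error is therefore $O(\|\hat P-P\|)$, and (1) gives the same bound for the interventional table. ∎

## 4. Conclusions

On large comparable alphabets, with typical permutations and generic noise, uniform channels identify much more than the causal direction. The model with the fewest hidden states is the true one, even when the confounder has almost as many states as the observed table has cells. Once it has more, the causal effect is no longer identified.

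The results are asymptotic in both alphabet sizes and exclude a small fraction of the mechanisms. They therefore do not cover binary variables, whereas the unconfounded theorem of Figueiredo and Oliveira (2023) does. The estimator requires exhaustive search, and its constants depend on the model. Efficient estimation, small alphabets and the exact location of the threshold, which the parameter count places near $(k-1)(l-1)$, remain open.

## Appendix A. Properties of Random Mechanisms

### A.1 Notation

All permutations are independent and uniform. *With high probability* (w.h.p.) means with probability tending to one as $\min(k,l)\to\infty$, uniformly over comparable $k,l$ and the allowed $m$. Put $K=kl$ and $d=k+l$.

Fix generic noise. In Appendices A and B, we multiply $\pi$, and hence $P$, by a number $\lambda$ that is transcendental over the noise probabilities. Then $\sum_z\pi_z=\lambda$, and the $m+d-2$ numbers
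$$\theta=(\pi_1,\dots,\pi_m,\ \alpha_1,\dots,\alpha_{k-1},\ \gamma_1,\dots,\gamma_{l-1})$$
are algebraically independent. This has three consequences.

- The entries of $\gamma$ are linearly independent over $\mathbb Q$, so they are distinct and nonzero. The same holds for $\alpha$.
- A matrix whose entries are polynomials in $\pi$ over $\mathbb Q(\alpha,\gamma)$ is injective if it is injective at $\pi=(1,0,\dots,0)$, where $G_\pi=g_1$. We call this *specialization*. In particular, $G_\pi$ is invertible.
- Any two such tuples $\theta$ are related by a field automorphism of $\mathbb C$, which preserves every property proved below. The exceptional mechanisms therefore do not depend on the noise.

Define
$$L=\operatorname{span}\{g_zb\}_{z\in[m]},\qquad t(a,e)=a\otimes\gamma+\alpha\otimes e,\qquad T=\{t(a,e):a\in\mathbb C^k,\ e\in\mathbb C^l\}.$$
The space $T$ has dimension $d-1$ and contains $b$.

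The *spread* $s(v)$ of a vector is the least number of entries that must be changed to make it constant. The spread of a table is the sum of the spreads of its rows. Spread is subadditive and is unchanged by nonzero scaling. Put
$$h=10\,d\log_2K,\qquad n=\lceil 4h/\min(k,l)\rceil,\qquad S=[\min(m,2n+3)].$$
Comparability gives $n^4=o(\min(k,l))$. For $I\subset[k]$ and $J\subset[l]$ of size $n$, let
$$A_I=\mathbb C\alpha+\mathbb C^I,\qquad E_J=\mathbb C\gamma+\mathbb C\mathbf 1+\mathbb C^J,\qquad T_{IJ}=t(A_I,E_J)\subset A_I\otimes E_J,$$
where $\mathbb C^I$ denotes the vectors supported on $I$.

### A.2 Two Counting Lemmas

**Lemma 1.** *Let $M$ be a table with distinct entries within each row, and let $H$ be a subspace of tables of codimension $r$. For any fixed $\sigma$, $\mathbb P(gM\in H)\le2^{k-r}$. Likewise, a random permutation of a vector with distinct entries lies in a given subspace of codimension $r$ with probability at most $1/r!$.*

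**Proof.** Choose a set $Q$ of $r$ cells that supports no nonzero element of $H$, with $r_x$ cells in row $x$. Condition on the values $\tau_x(y)$ outside $Q$. The $\prod_xr_x!\ge2^{r-k}$ equally likely completions give distinct tables that agree outside $Q$. At most one of them lies in $H$. The second claim is the case of a single row. ∎

**Lemma 2.** *Suppose each cell $(x,y)$ carries a polynomial equation of degree at most two in $\nu$ complex unknowns. Suppose this equation is determined by the cell, the permutations $\sigma_z$, the values $(\tau_{zx}(y))_z$, and a label from a set of size $\ell$. Fix $B\subset\mathbb C^\nu$.*

*Assume that, for every set $R$ of at most $\nu$ cells, conditionally on the $\sigma_z$ and on the values $\tau_{zx}(y)$ in $R$, each fixed point of $B$ solves all the equations, for some labels, with probability at most $q$. Then the probability that some point of $B$ does so is at most*
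$$q\,(2\ell)^\nu\min\{2^K,(K+1)^\nu\}.$$

**Proof.** Let $\xi\in B$ be a solution for some labels. Start with the variety $\mathbb C^\nu$ and visit the cells in a fixed order. Whenever an equation does not vanish on the current variety, put its cell in $R$, intersect with its zero set, and keep an irreducible component containing $\xi$. The dimension drops at each cut, so $|R|\le\nu$. Every point of the final variety is a solution.

By Bézout's inequality (Heintz, 1983), cutting by a quadric at most doubles the sum of the degrees of the components. The final variety thus belongs to a list of at most $2^\nu$ varieties that is determined by $R$, its labels, the $\sigma_z$ and the values in $R$. From each listed variety that meets $B$, choose a point of $B$ by a fixed rule. One of the chosen points is a solution. A union bound over $R$, its labels and the list proves the claim. ∎

### A.3 The Properties

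**Proposition 1.** *Let $m\le(1-\varepsilon)K$. The following hold w.h.p.*

**(P1)** *The map $(c,a,e)\mapsto G_cb+G_\pi t(a,e)$ is injective on the triples in which $a$ and $e$ each sum to zero.*

**(P2)** *Suppose $\sum_zg_zM_z=0$, where either*

- *$m\le2d$ and $M_z=c_z\,t(a,e)+\tilde c_zb+\pi_z(a\otimes e+\tilde t)$ with $\tilde t\in T$, or*
- *$m>2d$ and $M_z=c_z\,t(a,e)+\tilde c_zb$, with $c_z=0$ for $z>2d$.*

*Then $s(M_z)\le h$ for all $z$.*

**(P3)** *For all $I,J$, if $t_z\in T_{IJ}$ and $\sum_{z\in S\setminus\{1\}}g_zt_z\in L+G_\pi(A_I\otimes E_J)$, then each $t_z$ is a multiple of $b$.*

**(P4)** *Suppose the entries of $G_cb$ are $\alpha'_x\gamma'_{j(x,y)}$, or are $\alpha'_{i(x,y)}\gamma'_y$, for some $\alpha'\in\mathbb C^k$, $\gamma'\in\mathbb C^l$ and some index function. Then $c$ has at most one nonzero entry.*

**(P5)** *The permutations $\tau_{zx}$ with $z\le\min(m,2)$ are distinct. If $m\ge2$, then $\sigma_1\ne\sigma_2$. If $m=k$, then $\{\sigma_z(1)\}_z\ne[k]$.*

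**Proof of (P1).** By specialization, it suffices to consider $g_1(c_1b+t(a,e))+\sum_{z\ge2}c_zg_zb$. Apply Lemma 1 successively to $g_2,\dots,g_m$. The tables $g_zb$, $z\ge2$, are independent modulo $g_1T$, except with probability at most $m\,2^{k+d-\varepsilon K}$. Finally, row and column sums show that $c_1b+t(a,e)=0$ forces $c_1=0$ and $a=e=0$.

**Proof of (P2).** We use Lemma 2 with $\ell=1$, and call the cells outside $R$ *free*. Fix a point and an index $z$, and condition also on all the other mechanisms. The equations then prescribe the entries of $g_zM_z$ on the free cells.

First let $m>2d$, and let $B$ consist of the points with $\tilde c_z\ne0$ for some $z>2d$. Here $\nu\le m+3d\le(1-\varepsilon/2)K$. For such a $z$, each row of $M_z=\tilde c_zb$ has distinct entries. If row $x$ has $r_x$ free cells, then $r!\ge(r/3)^r$ and convexity bound the probability of a solution by
$$\prod_x\frac1{r_x!}\le\Big(\frac{6}{\varepsilon l}\Big)^{\varepsilon K/2}.$$
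This tends to zero even after multiplication by $4^K$. So w.h.p. every solution has $\tilde c_z=0$ for $z>2d$.

In both cases we are left with $\nu\le6d$ unknowns. Now let $B$ consist of the points with $s(M_z)>h$ for some $z$. A vector of spread $s$ has at least $2^s$ distinct rearrangements. Indeed, if its level sets are inserted in decreasing order of size, each one after the first, of size $j$, multiplies the count by at least $\binom{2j}{j}\ge2^j$. Deleting the entries used in $R$ lowers the spread of $M_z$ by at most $\nu$, so $q\le2^{6d-h}$. Lemma 2 bounds the failure probability by $2^{12d-h}(K+1)^{6d}\to0$.

**Proof of (P3).** We have $\pi_1g_1b=G_\pi b-\sum_{z\ge2}\pi_zg_zb$ and $b\in T_{IJ}$. It is therefore enough to prove that
$$G_\pi M+\sum_{z\in S\setminus\{1\}}g_zt_z+\sum_{z\notin S}c_zg_zb=0,\qquad M\in A_I\otimes E_J,\quad t_z\in T_{IJ},\tag{2}$$
has only the zero solution. By specialization, replace $G_\pi$ with $g_1$. The following facts hold w.h.p., simultaneously for all $I,J$.

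(a) *The tables $g_zb$, $z\notin S$, are independent modulo $\sum_{z\in S}g_z(A_I\otimes E_J)$.* This space has dimension $O(n^3)$, so Lemma 1 bounds the failure probability by $2^d\,m\,2^{k-\varepsilon K/2}$.

(b) *For every $x$, the vectors $\mathbf 1$ and $\gamma\circ\tau_{zx}$, $z\in S$, remain independent after deleting any $n|S|$ coordinates. So do the vectors $\alpha\circ\sigma_z$, $z\in S$.* By Lemma 1, the first claim fails with probability at most $k|S|\,l^{n|S|}/\lfloor l/2\rfloor!$. The same argument proves the second.

(c) *In some row $x$, the sets $\tau_{zx}^{-1}(J)$, $z\in S$, are disjoint.* Each row fails independently with probability at most $|S|^2n^2/l\le1/2$, and $l^n2^{-k}\to0$.

By (a), the coefficients $c_z$ in (2) vanish. Write each row of $M$ and of each $t_z$ as a multiple of $\gamma$, plus a constant, plus a vector supported on $J$. Restrict row $x$ of (2) to the cells outside $\bigcup_{z\in S}\tau_{zx}^{-1}(J)$. By (b), all the multiples of $\gamma$ vanish, and the constants add up to zero in each row.

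Hence $t_z=\alpha\otimes(\kappa_z\mathbf 1+u_z)$ with $u_z\in\mathbb C^J$. For $i\notin I$, the constant in row $i$ of $M$ is $\kappa_1\alpha_i$ for a common $\kappa_1$. So $\sum_{z\in S}\kappa_z\alpha_{\sigma_z(x)}=0$ whenever $\sigma_1(x)\notin I$, and (b) gives $\kappa_z=0$ for all $z\in S$. In the row given by (c), the parts supported on $J$ land in disjoint cells, so each $u_z=0$. Thus every $t_z=0$, and then $M=0$.

**Proof of (P4).** Fix one of the two forms, and fix the support of $c$, of size $w\ge2$. Apply Lemma 2 to the $\nu=w+d$ unknowns $(c,\alpha',\gamma')$, with the index at each cell as its label, so that $\ell\le d$. Let $B$ require $c$ to be nonzero throughout this support. At a fixed point of $B$, each entry
$$\sum_zc_z\,\alpha_{\sigma_z(x)}\,\gamma_{\tau_{zx}(y)}\tag{3}$$
must lie in a prescribed set of at most $d$ numbers.

At least $\varepsilon K/2$ cells are free. The rows with at least $\varepsilon l/4$ free cells contain at least $\varepsilon K/4$ of them. Expose half of the free cells in each such row, rounding up, one at a time. This gives at least $\varepsilon K/8$ exposures. At each exposure, the $w$ summands in (3) are conditionally independent, and each is uniform on a $\mathbb Q$-linearly independent set of size $r\ge\varepsilon l/8$.

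Consider any $u$ of these summands. Let $\chi_1,\dots,\chi_u$ be their characteristic functions on the torus dual to the group generated by their values. The integral $\int|\chi_i|^{2u}$ is the probability that two sums of $u$ independent copies of summand $i$ agree. By linear independence, this is at most $u!/r^u$. By Hölder's inequality, the sum of the $u$ summands has collision probability $\int\prod_i|\chi_i|^2\le u!/r^u$. Conditioning on the other summands and applying Cauchy–Schwarz, (3) lies in a prescribed set of $d$ numbers with probability at most $(d\,u!/r^u)^{1/2}$.

Take $u=\min(w,u_0)$, where $u_0=\lceil480/\varepsilon\rceil$. Since $d\le2l^{6/5}$ and $2\le u\le u_0$, the last bound is at most $l^{-u/6}$ for large $l$. Thus $q\le l^{-u\varepsilon K/48}$. The number of supports times the counting factor in Lemma 2 is at most $K^{4\nu}\le l^{9\nu}$. The failure probability for size $w$ is therefore at most $l^{-K}$ if $w\ge u_0$, and at most $l^{9(u_0+d)-\varepsilon K/24}$ otherwise. The sum over $w$ tends to zero.

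**Proof of (P5).** The failure probability is at most $(2k)^2/l!+1/k!+k!/k^k$. ∎

## Appendix B. Proof of Theorem 1

Assume (P1)–(P5). Take a competitor with $m'\le m$ states that reproduces the table. Let $\pi'$ be its confounder pmf, also multiplied by $\lambda$. Let $\alpha'$ and $\gamma'$ be its noise pmfs for $X$ and $Y$, whatever its direction. Let $\theta'$ list their $m'+d-2$ free coordinates.

**Step 1: the competitor gives a second coordinate system.** Let $F$ be the algebraic closure of $\mathbb Q(\theta)$ in $\mathbb C$. By (P1) and the Jacobian criterion, the entries of $P$ generate a field of transcendence degree $m+d-2$. This field is contained in $\mathbb Q(\theta')$. Hence $m'=m$, and $\theta'$ is algebraically independent and algebraic over the entries of $P$. So $\theta'$ is a transcendence basis of $F$, and its partial derivatives are commuting derivations of $F$. From now on, linear spaces are taken over $F$.

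The map $\delta\mapsto(c,a,e)=(\delta\pi,\delta\alpha,\delta\gamma)$ identifies the derivations of $F$ with the triples in which $a$ and $e$ each sum to zero. Moreover,
$$\delta P=G_cb+G_\pi t(a,e).$$
Let $\delta_0$ correspond to $(\pi,0,0)$. Both $\delta_0$ and $\sum_j\pi'_j\,\partial/\partial\pi'_j$ send $P$ to $P$, so they are equal by (P1).

Work modulo $\delta_0$, and represent each class by its triple with $c_1=0$. The quotient has two decompositions,
$$W_\pi\oplus W_\alpha\oplus W_\gamma=W'_\pi\oplus W'_\alpha\oplus W'_\gamma,$$
spanned by the partial derivatives in the three groups of true and of competing coordinates. On each side the dimensions are $m-1$, $k-1$ and $l-1$. Call the three primed spaces *blocks*. Steps 2–5 prove that $W'_\pi=W_\pi$. This is trivial for $m=1$, so assume $m\ge2$ in those steps.

**Step 2: second derivatives.** The table is affine in each group of competing coordinates. So $\delta\bar\delta P=0$ for any two partial derivatives from one group. Expand this identity using $P=G_\pi(\alpha\otimes\gamma)$, and extend bilinearly. For any two elements $(c,a,e)$ and $(\bar c,\bar a,\bar e)$ of one block, we obtain
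$$G_c\,t(\bar a,\bar e)+G_{\bar c}\,t(a,e)+G_\pi\big(a\otimes\bar e+\bar a\otimes e+\tilde t\big)\in L\quad\text{for some }\tilde t\in T.\tag{4}$$
For partial derivatives, $\tilde t$ is $t(\delta\bar\delta\alpha,\delta\bar\delta\gamma)$ plus multiples of $t(a,e)$ and $t(\bar a,\bar e)$, which come from normalizing $c_1=\bar c_1=0$.

**Step 3: sparse blocks.** Call a triple *sparse* if $a\in A_I$ and $e\in E_J$ for some $I,J$. Call a block *sparse* if one pair $I,J$ works for all its elements. Since $a$ and $e$ sum to zero, the $(a,e)$-projection of a sparse block has dimension at most $2n+1$.

*Claim 1. If $s(t(a,e)+\mu b)\le2h$ for some scalar $\mu$, then the triple is sparse.*

Row $i$ of this table is $\alpha_i(e+v_i\gamma)$, where $v_i=a_i/\alpha_i+\mu$. Some row $i_0$ has spread at most $2h/k\le n$, so $e\in E_J$ for some $J$. Every row with $v_i\ne v_{i_0}$ has spread at least $l-1-2h/k\ge l/2$. There are at most $4h/l\le n$ such rows, so $a\in A_I$ for some $I$.

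*Claim 2. A sparse block is contained in $W_\pi$ if its projection to $W_\pi$ is nonzero and has codimension at most $2n+1$.*

The derivations in the block map $A_I$ and $E_J$ into themselves, because they send $\alpha$ and $\gamma$ into these spaces. Hence $\tilde t\in T_{IJ}$ in (4). By the hypothesis on the projection, the block contains some $(c,a,e)$ with $c\ne0$ supported on $S\setminus\{1\}$.

Pair this element with itself in (4). By (P3), $t(a,e)$ is a multiple of $b$, and the zero-sum conditions give $a=e=0$. Now pair it with an arbitrary $(\bar c,\bar a,\bar e)$ in the block. Again (P3) applies, and gives $\bar a=\bar e=0$.

**Step 4: the case $m>2d$.** The space $W'_\pi\cap W_\pi$ has codimension at most $d-2$ in $W_\pi$. Fix $(\bar c,\bar a,\bar e)\in W'_\pi$. By (4), the map $c\mapsto G_ct(\bar a,\bar e)\bmod L$ has rank at most $\dim T=d-1$ on this intersection. Its kernel has codimension at most $2d-3$ in $W_\pi$, so it contains a nonzero $c$ supported on $\{2,\dots,2d\}$. Thus, for some $\tilde c$,
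$$\sum_zg_z\big(c_z\,t(\bar a,\bar e)+\tilde c_zb\big)=0.$$
By (P2) and Claim 1, the fixed element is sparse.

A vector space over an infinite field is not a finite union of proper subspaces, so $W'_\pi$ is a sparse block. Its intersection with $W_\pi$ then has codimension at most $2n+1<m-1$ in $W_\pi$. Claim 2 gives $W'_\pi=W_\pi$.

**Step 5: the case $2\le m\le2d$.** Pair an element $(c,a,e)$ of any block with itself in (4). This gives a relation of the first kind in (P2). For some scalars $\mu_z$, the tables
$$M_z/\pi_z-M_1/\pi_1=(c_z/\pi_z)\,t(a,e)+\mu_zb$$
therefore have spread at most $2h$.

If $c\ne0$, the element is sparse by Claim 1. If $c=0$, then every $\mu_z$ vanishes, because $s(b)=k(l-1)>2h$. The relation becomes $G_\pi M_1=0$, so $M_1=0$ and $a\otimes e\in T$. Passing to the quotient by $\alpha$ in the first factor and by $\gamma$ in the second shows that $a\in F\alpha$ or $e\in F\gamma$. Hence $a=0$ or $e=0$.

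By the fact about finite unions, each block is sparse, or lies in $W_\alpha$, or lies in $W_\gamma$. The blocks span the whole space, and $3(2n+1)<\min(k,l)-1$. So one block lies in $W_\alpha$ and another lies in $W_\gamma$. The third projects onto $W_\pi$, is sparse, and lies in $W_\pi$ by Claim 2. The blocks are therefore $W_\pi,W_\alpha,W_\gamma$ in some order.

To find the order, note that the normalized marginal of the competitor's cause does not depend on the noise of its effect. As a rational function of $\theta$, that marginal is thus independent of one of the groups $\pi,\alpha,\gamma$.

When $\pi$ and $\alpha$ are point masses at $z$ and $i$, the marginal of $Y$ is $\gamma\circ\tau_{z,\sigma_z^{-1}(i)}$. By (P5), it depends on all three groups, so the competitor is forward. When $\pi$ is a point mass at $z$, the marginal of $X$ is $\alpha\circ\sigma_z$. By (P5), it depends on both $\pi$ and $\alpha$, so $W'_\gamma=W_\gamma$.

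It remains to exclude the exchange $W'_\alpha=W_\pi$, $W'_\pi=W_\alpha$, which requires $m=k$. Suppose that it occurs. Let $\delta$ be the derivation with $\delta\alpha'=\mathbf 1/k-\alpha'$ and $\delta\pi'=\delta\gamma'=0$. In the competing coordinates, $P+\delta P$ is the table with uniform noise for $X$, so its row sums are equal. In the true coordinates, it is $G_\omega b$, where $\omega=\pi+\delta\pi$. Thus
$$\Sigma\alpha\in F\mathbf 1,\qquad\text{where }\ \Sigma(x,i)=\sum_{z:\,\sigma_z(x)=i}\omega_z.\tag{5}$$
Since $\lambda=\sum_j\pi'_j$, we have $\delta\lambda=0$ and $\sum_z\omega_z=\lambda$.

Let $\delta_j=\partial/\partial\pi'_j$, which commutes with $\delta$. As $W'_\pi=W_\alpha$, the vector $\delta_j\pi$ is a multiple of $\pi$. Summing its entries gives $\delta_j\pi=\pi/\lambda$, and hence $\delta_j\omega=\omega/\lambda$. Applying $\delta_j$ to (5) now yields $\Sigma\,\delta_j\alpha\in F\mathbf 1$.

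The vectors $\delta_j\alpha$ and $\alpha$ span $F^k$, so every column of $\Sigma$ is constant. Each column sums to $\lambda\ne0$, so $\Sigma$ has no zero entry. This contradicts the last part of (P5). Hence $W'_\pi=W_\pi$.

**Step 6: recovering the model.** The competitor's conditional table given hidden state $j$ is $Q_j=\partial P/\partial\pi'_j$. Since $W'_\pi=W_\pi$, it lies in $L$. It has one of the two forms in (P4), so it is a multiple of some $g_zb$. Both tables sum to one, so $Q_j=g_zb$.

By (P1), the $Q_j$ are linearly independent, as are the $g_zb$. After relabeling the hidden states, $Q_z=g_zb$ for all $z$, and therefore $\pi'=\pi$.

Suppose that the competitor is backward. Then any two columns $y\ne y'$ of $g_1b$ are proportional as multisets, with a factor $\mu$ that is a Laurent monomial in $\alpha$ and $\gamma$. The entries of $\alpha$ and $\gamma$ are multiplicatively independent, being non-associate irreducible polynomials in $\theta$. Multiplying all entries of each column shows that $\mu$ contains no $\alpha_i$. Matched entries therefore lie in the same row, and $\gamma_{\tau_{1x}(y)}/\gamma_{\tau_{1x}(y')}$ does not depend on $x$. This makes all the $\tau_{1x}$ equal, contrary to (P5).

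The competitor is thus forward. The row sums and normalized rows of $Q_z=g_zb$ give
$$\alpha'\circ\sigma'_z=\alpha\circ\sigma_z,\qquad\gamma'\circ\tau'_{zx}=\gamma\circ\tau_{zx}\qquad\text{for all }z,x.$$
The entries of $\alpha$ are distinct, as are those of $\gamma$. After one relabeling of $U$ and one of $V$, all noise pmfs and mechanisms coincide. ∎

## Appendix C. Proof of Theorem 2

We show that w.h.p. the pairs of tables $\big(g_zb,\ g_z(\mathbf 1\otimes\gamma)\big)$, $z\le K+1$, are linearly independent. As in Appendix A, this property does not depend on the choice of generic noise.

Fix a subspace $H$ of pairs, of dimension at most $K$. Let $D_\sigma$ multiply row $x$ of a table by $\alpha_{\sigma(x)}$, so that $gb=D_\sigma\,g(\mathbf 1\otimes\gamma)$. Put $H_\sigma=\{M:(D_\sigma M,M)\in H\}$.

If $\sigma$ and $\sigma'$ agree at $j$ points, the graphs of $D_\sigma$ and $D_{\sigma'}$ intersect in dimension $jl$. Hence
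$$\dim H_\sigma+\dim H_{\sigma'}\le K+jl.$$
Choose $\sigma'$ to maximize $\dim H_{\sigma'}$. A uniform $\sigma$ agrees with $\sigma'$ at more than $k/2$ points with probability at most $1/\lfloor k/2\rfloor!$. Otherwise $\dim H_\sigma\le3K/4$, and Lemma 1 gives
$$\mathbb P\big(g(\mathbf 1\otimes\gamma)\in H_\sigma\mid\sigma\big)\le2^{k-K/4}.$$
Taking $H$ to be the span of the preceding pairs, a union bound over the $K+1$ steps proves independence.

The $K+1$ real tables $g_zb$ are linearly dependent. So there is a real $c\ne0$, supported on $[K+1]$, with $G_cb=0$. Summing the entries gives $\sum_zc_z=0$, and independence of the pairs gives $G_c(\mathbf 1\otimes\gamma)\ne0$. A generic pmf $\pi$ is strictly positive, so $\pi'=\pi+\rho c$ is a pmf for every small $\rho\ne0$. By (1), it has the same observed table and a different interventional table. ∎
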